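\documentclass[aps,pre,onecolumn,amssymb,amsmath]{revtex4-2}
\newcommand{\de}{\mathrm{d}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Order statistics of fermions in disordered chains: large deviations in a trap
and the entanglement spectrum of insulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the large deviations of the position $x_{(k)}$ of the $k$th particle in the ground state of non-interacting fermions on a nearest-neighbour chain of $L$ sites. The medium is any bounded ergodic one (random, quasi-periodic or periodic), and a continuous trap may be added. We prove that almost surely $\PP[x_{(k)}=\ell]\approx\exp(-L^2\psi(k/L,\ell/L))$ in the interior of the allowed range. The rate function is the minimum of an explicit convex functional, which depends on the medium only through its density of states. In a flat box, the logarithmic singularity known from Gaussian random matrices survives, with the same constant, at almost every Fermi energy where the Lyapunov exponent vanishes. Wherever the exponent is positive, the minimum of $\psi$ is instead quadratic, with a coefficient $\kappa>0$ given by a variational formula. In that case we prove that the single-particle entanglement spectrum of the half chain is asymptotically equidistant, with spacing $2\kappa$. No gap or mixing assumption is needed.
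\end{abstract}

\maketitle

\textit{Introduction - }
Ultracold fermions can be loaded into quasi-periodic optical lattices \cite{schreiber}, and lattice fermions can be imaged atom by atom \cite{cheuk}. In one dimension, a basic question about such a snapshot is where the $k$th particle lies. For free fermions in a clean harmonic trap, the ground state positions are distributed as the eigenvalues of the Gaussian Unitary Ensemble (GUE) \cite{review}. Building on Coulomb gas calculations for extreme eigenvalues and for counting statistics \cite{dean,index,marino}, P\'erez Castillo \cite{perez} computed the rate function $\psi(c,x)$ that governs both the $k$th particle and the number of particles to the left of a point. Its minimum is not quadratic, but carries a logarithmic singularity.

That calculation uses the product form of the wavefunction, which is special to a few potentials. For smooth traps the typical fluctuations are well understood \cite{smith,deleporte}. Large deviations in translation invariant systems have been studied, non-rigorously, by imaginary-time hydrodynamics \cite{abanov}. Baweja \emph{et al.} \cite{baweja} recently applied this method to rare values of the charge in a subsystem. They confirm the scaling $\mathrm{e}^{-O(L^2)}$ numerically in metallic and band-insulating chains, and also compute conditioned density profiles in an Anderson chain. To our knowledge, no formula for the rate function was known for random or quasi-periodic chains.

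The distribution of this charge is closely tied to entanglement. Area laws are known for many localized Fermi gases \cite{slavin,shamis}, but much less is known about the individual entanglement levels. They are exactly equidistant in chains solvable by corner transfer matrices \cite{pkl,eisler}, and asymptotic equidistance has been argued for translation invariant gapped bands \cite{lee}. When there is a gap, rational approximation gives one-sided bounds \cite{kressner,beckermann}. For disordered chains the levels have been studied numerically \cite{mondragon}.

Here we treat both problems for every bounded ergodic nearest-neighbour chain. We compute $\psi$, show that its singularity distinguishes metals from insulators, and deduce the asymptotic spacing of the entanglement levels of an insulator. The proof uses a Coulomb gas whose charges sit on the energy axis. Its Cauchy determinant structure is familiar from the orthogonality catastrophe \cite{tanabe}. The main difficulty is that, in a general medium, the levels may be exponentially close and their weights exponentially small, and neither can be controlled separately. Lemma 1 controls the combination that matters. It is in the spirit of the $n$th root theory of orthogonal polynomials \cite{stahl,rakhmanov}.

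\medskip
\textit{Setting and summary of results - }
Let $(t_n,v_n)_{n\in\mathbb Z}$ be a stationary ergodic sequence, with $t_n>0$ and with $v_n$ and $\ln t_n$ bounded. We fix the unit of energy by $\mathbb E\ln t_0=0$ and set
\begin{equation}
(H\phi)(n)=t_n\phi(n+1)+t_{n-1}\phi(n-1)+v_n\phi(n).
\end{equation}
This includes the Anderson model with bounded disorder, random hopping chains, the Aubry--Andr\'e and Fibonacci chains, and all periodic chains. The density of states $\nu$ is the averaged spectral measure of $H$ at a site. The Lyapunov exponent $\gamma$ is given by the Thouless formula \cite{teschl}:
\begin{equation}
\gamma(E)=\int\ln|E-E'|\,\de\nu(E')\ \geq 0\qquad\text{for all }E.\label{thouless}
\end{equation}
In particular, $\int\big|\ln|E-E'|\big|\,\de\nu(E')$ is locally bounded and $\nu$ has no atoms.

Restrict $H$ to any interval of $L$ sites contained in $[-L,L]$, and relabel the sites $1,\dots,L$. Add a trap $U(n/L)$, with $U$ continuous on $[0,1]$, and call the result $H_L$. We consider the ground state of $N$ spinless non-interacting fermions with one-body Hamiltonian $H_L$, where $N/L\to\rho\in(0,1)$. The positions are $x_{(1)}<\dots<x_{(N)}$, and $N_\ell$ is the number of particles on the sites $1,\dots,\ell$. The symbol $\PP$ denotes quantum probability in a fixed sample. We write $\approx$ when two logarithms differ by $o(L^2)$.

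The one-body states are distributed in position and energy according to
\begin{equation}
m(\de y\,\de E)=\de y\;\nu(\de E-U(y)),\qquad 0\le y\le1 .
\end{equation}
A Fermi energy $\mu$ is any solution of $m\{E<\mu\}=\rho$. For $x\in(0,1)$ put
\begin{equation}
c^\star(x)=m\{y<x,\,E<\mu\},\qquad
\Gamma_x(y,E)=\Big|\int_x^y\gamma(E-U(y'))\,\de y'\Big| .
\end{equation}
For $c\geq c^\star(x)$, call a pair of measures $0\le a,b\le m$ \emph{admissible} if both have mass $|c-c^\star(x)|$, $a$ is carried by $\{y<x,E>\mu\}$, and $b$ is carried by $\{y>x,E<\mu\}$. Thus $a$ describes particles added on the left and $b$ describes holes created on the right. For $c<c^\star(x)$, exchange left and right. Write $\bar a$ for the energy marginal of $a$, and $I[\sigma]=-\iint\ln|E-E'|\,\de\sigma\,\de\sigma$. Define
\begin{equation}
\psi(c,x)=\min_{(a,b)\ \text{admissible}}\EE[a,b],\qquad
\EE[a,b]=I[\bar a-\bar b]+2\int\Gamma_x\,\de(a+b).\label{rate}
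\end{equation}
The minimum exists by weak-$*$ compactness in $L^\infty(m)$, since the kernel is in $L^1(m\otimes m)$. It does not depend on the choice of $\mu$. The form $I$ is positive definite on neutral measures \cite{saff}, so $\psi$ is convex in $c$ and vanishes only at $c^\star(x)$.

\begin{theorem}
For almost every sample the following holds. Let $N/L\to\rho$, $\ell/L\to x$ and $k/L\to c$, with $\rho,x\in(0,1)$ and $\max(0,\rho+x-1)<c<\min(x,\rho)$. Then
\begin{equation}
\PP[x_{(k)}=\ell]\approx\PP[N_\ell=k]\approx\mathrm{e}^{-L^2\psi(c,x)} .
\end{equation}
\end{theorem}

The range of $c$ is the interior of the range allowed by the exclusion principle. Two media with the same density of states have the same rate function, whatever their spectral types.

\medskip
\textit{Asymptotics - }
In this section the box is flat, $U=0$, so that $c^\star(x)=\rho x$. Put $q=c-\rho x$ and $\bar a-\bar b=u\nu$. For given $u$, the cheapest pair fills the interval of length $|u(E)|$ next to $x$ at each energy $E$. Hence $\psi$ is the minimum of
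\begin{equation}
\mathcal F[u]=I[u\nu]+\int\gamma u^2\,\de\nu
=\frac12\iint\big(u(E)-u(E')\big)^2\ln|E-E'|\,\de\nu(E)\,\de\nu(E').\label{F}
\end{equation}
For $q>0$ the constraints are $0\le u\le x$ above $\mu$, $-(1-x)\le u\le0$ below $\mu$, and $\int u^\pm\de\nu=|q|$. For $q<0$, exchange $x$ and $1-x$. Similar functionals occur in the theory of soliton gases \cite{kuijlaars}. Define
\begin{equation}
\kappa=\inf\Big\{\mathcal F[u]:\ u\text{ bounded},\ \ (E-\mu)u(E)\ge0,\ \ \int u^\pm\,\de\nu=1\Big\}.\label{kappa}
\end{equation}
Since $\mathcal F$ is quadratic, rescaling $u$ by $|q|$ shows that
\begin{equation}
\lim_{q\to0}\psi(\rho x+q,x)/q^2=\kappa<\infty .\label{quad}
\end{equation}

\begin{theorem}
Let $U=0$ and $\rho,x\in(0,1)$.

(a) If $\gamma(\mu)>0$, then $\kappa>0$. Thus $\psi(\rho x+q,x)\sim\kappa q^2$ as $q\to0$.

(b) For Lebesgue almost every $\mu$ with $\gamma(\mu)=0$,
\begin{equation}
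\psi(\rho x+q,x)\sim\frac{\pi^2q^2}{\ln(1/|q|)}\qquad(q\to0).\label{metal}
\end{equation}
\end{theorem}

Equation \eqref{metal} is the GUE singularity of \cite{index,perez}, including its constant. By Kotani theory \cite{kotani}, $\{\gamma=0\}$ is an essential support of the absolutely continuous spectrum. So, outside a null set of Fermi energies, the singularity is present exactly in the metallic case.

In an insulator, $\kappa$ also describes the infinite chain. Let $P$ be the spectral projector of $H$ on $(-\infty,\mu)$, let $\Pi$ project on the sites $n\le0$, and put $M=\Pi P\Pi$. The single-particle entanglement energies $\varepsilon_j$ are defined by writing the eigenvalues of $M$ in $(0,1)$ as $(1+\mathrm{e}^{\varepsilon_j})^{-1}$ \cite{eisler}.

\begin{theorem}
Fix $\mu$ with $\gamma(\mu)>0$ and $0<\nu(-\infty,\mu)<1$. Almost surely the spectrum of $M$ in $(0,1)$ is discrete, the entanglement energies (with multiplicity) form a two-sided sequence $\dots\le\varepsilon_0\le0<\varepsilon_1\le\dots$, and
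\begin{equation}
\lim_{j\to\pm\infty}\varepsilon_j/j=2\kappa .
\end{equation}
\end{theorem}

This fixes the decay of the Schmidt weights $\omega_1\ge\omega_2\ge\dots$ of the half chain. They are proportional to $\exp(-\sum_{j\in S}|\varepsilon_j|)$, with $S$ ranging over finite sets, and Theorem 3 gives $\ln\prod_j(1+\mathrm{e}^{-\beta|\varepsilon_j|})\sim\pi^2/(12\kappa\beta)$ as $\beta\to0$. The Tauberian theorem of \cite{hardy} states that $\ln\sum_n\mathrm{e}^{-\beta e_n}\sim A/\beta$ implies $\ln\#\{e_n\le e\}\sim2\sqrt{Ae}$. Therefore
\begin{equation}
\ln\omega_n\sim-\frac{3\kappa}{\pi^2}\ln^2n .
\end{equation}
A decay of this form was proposed for clean non-critical systems in \cite{okunishi}.

Two examples illustrate \eqref{kappa}. In a periodic chain $\gamma=0$ on the bands, so $\kappa$ is the inverse capacitance of the condenser formed by the filled and the empty bands. For the half-filled dimerized chain with hopping ratio $\theta<1$, the bands are proportional to $\pm[1-\theta,1+\theta]$. The classical modulus of this condenser gives $\kappa=\pi\mathrm K(\sqrt{1-\theta^2})/\mathrm K(\theta)$, where $\mathrm K$ is the complete elliptic integral. Then $2\kappa$ is exactly the corner transfer matrix spacing, Eq.~(41) of \cite{eisler}.

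For the Anderson model, take $t_n=1$ and $v_n$ independent and uniform on $[-W,W]$. Then $\nu$ has density $O(1/W)$ by Wegner's bound, so $\gamma=\ln W+O(1)$ on the spectrum. The Cauchy--Schwarz inequality bounds $\mathcal F$ from below, and a step function $u$ bounds $\kappa$ from above. At fixed $\rho$ and large $W$ they give $\kappa=\ln W/[\rho(1-\rho)]+O(1)$.

\medskip
\textit{Derivation - }
Steps 1--5 prove Theorem 1, Step 6 proves Theorem 2(b), and Step 7 proves Theorems 3 and 2(a). Positive constants $C,c_0$ do not depend on the size of the system and may change from line to line.

Apply Birkhoff's theorem to $\ln t_n$ and to the diagonal entries of the powers of $H$, and approximate $U$ by step functions. This gives, almost surely:

(A) The product of the $t_n$ over any subinterval of the box is $\mathrm{e}^{o(L)}$, uniformly. The eigenvalue counting measure of the block of $H_L$ between the sites $yL+o(L)$ and $y'L+o(L)$, divided by $L$, converges weakly to the energy marginal of $m$ restricted to $[y,y']$.

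We fix such a sample. It suffices to prove Theorem 1 along a subsequence of any given subsequence, so we extract subsequences freely.

\smallskip
\emph{Step 1: local moves.}
After the gauge change $\phi(n)\to(-1)^n\phi(n)$, the many-body Hamiltonian on ordered configurations is irreducible, with off-diagonal entries $-t_n$ for single hops and norm at most $CL$. Its ground state is therefore positive. By the eigenvalue equation, one hop changes the amplitude by a factor at most $CL$.

If $N_\ell=k$, at most $L$ hops bring the $k$th particle to the site $\ell$. At most $L$ hops also change $N_\ell$ by one, within its allowed range. There are at most $2^L$ configurations. It follows that $\PP[x_{(k)}=\ell]\approx\PP[N_\ell=k]$, and that bounded changes of $k$ and $\ell$ alter these probabilities only by a factor $\mathrm{e}^{O(L\ln L)}$.

\smallskip
\emph{Step 2: a Coulomb gas on the energy axis.}
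Let $E_1<\dots<E_L$ and $\phi_1,\dots,\phi_L$ be the eigenvalues and normalized eigenvectors of $H_L$. We may assume $E_N\to\mu$, because every limit point of $E_N$ is a Fermi energy. Deleting the site $\ell$ leaves a left block and a right block. Let $d_1\le\dots\le d_{L-1}$ be their eigenvalues taken together, with normalized eigenvectors $\chi_i$, each supported on one side. Put $w_i=\langle\chi_i,H_L\delta_\ell\rangle$. Then $E_i\le d_i\le E_{i+1}$ and
\begin{equation}
(E_l-d_i)\langle\chi_i,\phi_l\rangle=w_i\,\phi_l(\ell).\label{arrow}
\end{equation}

For an eigenvector, $|\phi(n)|+|\phi(n+1)|$ changes by a bounded factor from one site to the next. Hence $|w_i|\ge\mathrm{e}^{-CL}$. After replacing $\ell$ by $\ell+1$ if necessary, we also have $|\phi_N(\ell)|\ge\mathrm{e}^{-CL}$. By \eqref{arrow},
\begin{equation}
|d_i-E_N|\ge\mathrm{e}^{-CL}\quad\text{for all }i.\label{sep}
\end{equation}
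We may take the $d_i$ distinct. Indeed, adding a sufficiently small constant to the potential of the right block achieves this, preserves (A) and the bounds above, and changes all configuration probabilities by less than a factor $2$. Then no $\phi_l(\ell)$ vanishes, and the interlacing is strict.

We use indices $h<N$ for the levels $d_h$ below $E_N$, and $p\ge N$ for those above. Put
\[
Q_0=\prod_{l\le N}(z-E_l),\quad Q_1=\prod_{l>N}(z-E_l),\quad
F_0=\prod_{h}(z-d_h),\quad F_1=\prod_{p}(z-d_p).
\]
The $(\ell,\ell)$ entry of $(z-H_L)^{-1}$ is $F_0F_1/(Q_0Q_1)$. Its reciprocal is $z-\mathrm{const}-\sum_iw_i^2/(z-d_i)$. Taking residues gives
\begin{equation}
\phi_l(\ell)^2=\frac{F_0F_1}{Q_0'Q_1}(E_l)\quad(l\le N),\qquad
w_h^2=-\frac{Q_0Q_1}{F_0'F_1}(d_h).\label{res}
\end{equation}

By \eqref{arrow}, the vectors of $\mathrm{span}(\phi_1,\dots,\phi_N)$ correspond to the polynomials $r$ of degree less than $N$. The component along $\chi_i$ is $w_ir(d_i)/Q_0(d_i)$, and the component along $\delta_\ell$ is minus the coefficient of $z^{N-1}$. So this space is the graph of a matrix $T$, whose columns are indexed by $\delta_\ell$ and the $\chi_h$, and whose rows are indexed by the $\chi_p$. Taking $r=F_0/(z-d_h)$ and using \eqref{res}, we find
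\begin{equation}
T_{ph}=-\frac{w_p\,g(d_p)\,w_h\,g(d_h)}{d_p-d_h},\qquad
g(z)=\begin{cases}F_1/Q_1,&z\le E_N,\\ F_0/Q_0,&z>E_N.\end{cases}\label{T}
\end{equation}
Interlacing gives
\[
\frac1{d_p-E_1}\le g(d_p)\le\frac1{d_p-E_N},\qquad \frac{E_N-d_h}{E_L-d_h}\le g(d_h)\le1 .
\]
Thus $|\ln g(d_i)|$ is bounded away from $\mu$, and is at most $CL$ near $\mu$ by \eqref{sep}. Since $\bar m$ has no atoms, $\sum_i|\ln g(d_i)|=o(L^2)$.

Let $p_0$ be the probability that the occupied modes are exactly $\delta_\ell$ and the $\chi_h$. Cauchy's determinant formula, \eqref{arrow} and \eqref{res} give $p_0=\prod_{l\le N}g(E_l)/\prod_{h<N}g(d_h)$. The function $g$ is positive and decreasing on $(-\infty,E_N]$, and $E_h\le d_h$. Hence
\[
p_0\ge g(E_N)\ge\frac{d_N-E_N}{E_L-E_N}\ge\mathrm{e}^{-CL}.
\]
Relative to this configuration, the probability that a set $X$ of rows is filled and a set $Y$ of columns is emptied equals $p_0(\det T_{XY})^2$. In particular, every minor of $T$ is bounded by $\mathrm{e}^{CL}$.

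Let $n_0$ be the number of left levels below $E_N$, so that $n_0/L\to c^\star(x)$. By reflection we may assume $n=k-n_0\ge0$, and we put $q=\lim n/L$. Call $(X,Y)$ \emph{pure} if $X$ consists of $n$ left levels above $E_N$ and $Y$ of $n$ right levels below $E_N$. Let $Z'$ be the sum of $(\det T_{XY})^2$ over pure pairs. We claim that
\[
\PP[N_{\ell-1}=n_0+n]\ge\mathrm{e}^{-CL}Z',\qquad
\PP[N_{\ell-1}=n_0+n+1]\le\mathrm{e}^{CL}Z'.
\]
The first bound is immediate. In the second event, $X$ has $n+1$ more left levels than $Y$. Expand $\det T_{XY}$ along all its left rows. Each resulting minor on those rows has at least $n$ right columns, and we expand it along $n$ of them. This gives at most $4^L$ terms, each a pure minor times two other minors of $T$. The second bound follows.

Step 1, Eq.~\eqref{T} and Cauchy's formula now give
\begin{equation}
\PP[N_\ell=k]\approx Z:=\sum_{(X,Y)\ \text{pure}}
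\frac{\Delta(X)^2\Delta(Y)^2}{\prod_{p\in X,\,h\in Y}(d_p-d_h)^2}\prod_{i\in X\cup Y}w_i^2,\label{Z}
\end{equation}
where $\Delta$ is the Vandermonde determinant of the levels.

\smallskip
\emph{Step 3: the attraction at short distance.}
We use a finite-volume form of the Craig--Simon argument \cite{craig}. Let $J$ be either block and $z=E_N+\mathrm{i}\mathrm{e}^{-s}$, with $s\ge2$. The corner entry of $(J-z)^{-1}$ has modulus $\prod t/|\det(J-z)|$, and is at most $\mathrm{e}^{s}$. If $j$ eigenvalues lie within $\mathrm{e}^{-s}$ of $E_N$, it follows that
\[
\mathrm{e}^{-s-CL}\le|\det(J-z)|\le(2\mathrm{e}^{-s})^j\mathrm{e}^{CL},
\]
so $j\le2+CL/s$. Together with \eqref{sep}, this gives, for small $\eta$ and large $L$,
\begin{equation}
\sum_{p\in X,\,h\in Y}\ln^+\frac{\eta^2}{d_p-d_h}
\le\int_{2|\ln\eta|}^{CL}\Big(2+\frac{CL}{s}\Big)^2\de s\le\frac{CL^2}{|\ln\eta|}.\label{attr}
\end{equation}

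\smallskip
\emph{Step 4: one energy window.}
Cover a fixed interval containing all the spectra by a grid of cells $A$ of small length $\eta$. Let $A^+$ and $A^-$ be the cell $A$ enlarged and shrunk by $\eta^2$ at each end. By averaging over translations, we can choose the grid so that
\begin{equation}
\sum_A\bar m(A^+\setminus A^-)\le4\eta.\label{grid}
\end{equation}
Let $D(E,E')$ be the distance between the centres of the cells containing $E$ and $E'$. Define
\[
K^-=\ln\max(D-\eta,\eta^2),\qquad
K^+=\begin{cases}\ln(D+2\eta),&D>0,\\ \ln4,&D=0.\end{cases}
\]
These kernels satisfy
\begin{equation}
K^-\le\ln\max(|E-E'|,\eta^2),\qquad \ln|E-E'|\le K^+,\qquad |K^\pm|\le C|\ln\eta|.\label{K}
\end{equation}
They are also bounded by $C(1+\big|\ln|E-E'|\big|)$. By dominated convergence, both tend to $\ln|E-E'|$ in $L^1(\bar m\otimes\bar m)$ as $\eta\to0$.

We treat the left block; the right block is identical. For $0\le s\le x$, let $m_s$ be the energy marginal of $m$ restricted to $x-s<y<x$. By \eqref{thouless}, $\Gamma_x(x-s,E)=\int\ln|E-E'|\,\de m_s(E')$. For $E\in A$ put
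\[
\Gamma^\pm_s(A)=\int K^\pm(E,E')\,\de m_s(E').
\]
Both are continuous in $s$. Moreover $\Gamma_s^+$ is nondecreasing in $s$, because $\gamma\ge0$.

Let $\tau=\sum_{i\ \text{left}}w_i^2\delta_{d_i}$. For an interval $B$ of length at most $1$, let $\zeta_j(B)$ be the minimum of $\int_Br^2\de\tau$ over monic polynomials $r$ of degree $j$. It is nonincreasing in $j$ and at most $C$. Heine's formula for Hankel determinants reads
\begin{equation}
\sum_{X\subset B,\ |X|=n'}\Delta(X)^2\prod_{i\in X}w_i^2=\prod_{j<n'}\zeta_j(B),\label{heine}
\end{equation}
where $X$ ranges over sets of left levels.

\begin{lemma}
Fix $\eta$, a cell $A$ and $s\in[0,x]$, and let $j/L\to\alpha$.

(i) If $\alpha>m_s(A^+)$, then $\limsup L^{-1}\ln\zeta_j(A)\le-2\Gamma_s^-(A)$.

(ii) If $\alpha<m_s(A^-)$, then $\liminf L^{-1}\ln\zeta_j(A^-)\ge-2\Gamma_s^+(A)$.
\end{lemma}

\emph{Proof.} Number the sites of the left block $J$ starting from the cut, and let $J_i$ be its restriction to the first $i$ sites. Up to a bounded factor, $\tau$ is the spectral measure of $J$ at the first site. Its orthonormal polynomials are therefore $\pi_i(z)=\mathrm{e}^{o(L)}\det(z-J_i)$, by (A). Polynomials of degree less than $i$ correspond to vectors supported on the first $i$ sites. Fix $i=sL+o(L)$ smaller than the size of $J$.

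(i) Write $\det(z-J_i)=r\tilde r$, where the monic factor $r$ collects the zeros in $A^+$. By (A), $\deg r\le j$ for large $L$. Thus
\[
\zeta_j(A)\le\int_Ar^2\,\de\tau\le\mathrm{e}^{o(L)}\big/\inf_A\tilde r^{\,2}.
\]
Each zero of $\tilde r$ is at distance at least $\eta^2$ from $A$, and $K^-<0$ on $A\times A^+$. So \eqref{K} and (A) give $\ln|\tilde r|\ge L\Gamma_s^-(A)+o(L)$ on $A$.

(ii) Put $B=A^-$. Choose a continuous $0\le\varphi\le1_B$ that equals $1$ on an interval of $m_s$-measure larger than $\alpha$. Approximate $\varphi$ within $1/8$ by a fixed polynomial. This shows that the compression of $\varphi(J)$ to the first $i$ sites equals $\varphi(J_i)$, up to an operator of norm at most $1/4$ and an operator of bounded rank. By (A), there is therefore a space of polynomials $f$ of degree less than $i$, of dimension larger than $j$, on which $\int_Bf^2\de\tau\ge\frac12\int f^2\de\tau$.

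In this space choose $f$ with $\int f^2\de\tau=1$ that is orthogonal in $L^2(\tau|_B)$ to all polynomials of degree less than $j$. Let $r$ attain $\zeta_j(B)$. It is an orthogonal polynomial of $\tau|_B$, so its zeros lie in $B$. Let $\tilde f$ be the quotient in the division of $f$ by $r$. The remainder is orthogonal to $f$, so
\begin{equation}
\tfrac12\le\int_Bf^2\,\de\tau=\int_Bf\,r\tilde f\,\de\tau\le\zeta_j(B)^{1/2}\sup_B|\tilde f|.\label{division}
\end{equation}

For $E\in B$ we have
\[
\tilde f(E)=\frac1{2\pi\mathrm i}\oint\frac{f(z)\,\de z}{r(z)(z-E)},
\]
where the contour is the circle of radius $\eta$ about the centre of $A$. On this circle $|r|\ge(\eta/2)^j$, $|z-E|\ge\eta/2$ and $|f|^2\le\sum_{i'<i}|\pi_{i'}|^2$. A real point $E'$ is within $D(E,E')+2\eta$ of every point of the circle. Also, $\int\ln(D+2\eta)\,\de m_{s'}$ is nondecreasing in $s'$, because $\gamma\ge0$. Hence (A) yields
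\[
L^{-1}\ln\sup_B|\tilde f|\le\int\ln(D+2\eta)\,\de m_s+m_s(A)\ln\frac2\eta+o(1)=\Gamma_s^+(A)+o(1).
\]
Inserting this in \eqref{division} proves (ii). \hfill$\square$

\smallskip
\emph{Step 5: summing over windows.}
We let $L\to\infty$ at fixed $\eta$, and write $o_\eta$ for errors that vanish as $\eta\to0$. Every term of $\EE$ is an integral of $\ln|E-E'|$ against a measure bounded by a multiple of $m\otimes m$. Replacing the logarithm by $K^\pm$ in any term therefore costs $o_\eta$, uniformly in $0\le a,b\le m$. Also, $\EE$ is Lipschitz in total variation on this set, by the remark after \eqref{thouless}.

For the upper bound, group the terms of \eqref{Z} by the numbers $n_A$ and $n_A'$ of levels of $X$ and $Y$ in each cell. There are polynomially many groups, so we keep the largest. We may assume $n_A/L\to\alpha_A\le m_x(A)$, and likewise for $n_A'$. Let $s_A(\alpha)$ be the smallest $s$ with $m_s(A^+)=\alpha$. Apply Lemma 1(i) with $s\uparrow s_A(\alpha)$, and then Fatou's lemma:
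\begin{equation}
\limsup L^{-2}\ln\prod_{j<n_A}\zeta_j(A)\le-2\int_0^{\alpha_A}\Gamma^-_{s_A(\alpha)}(A)\,\de\alpha.\label{up}
\end{equation}
Let $a$ be the restriction of $m$ to $\bigcup_A(x-s_A(\alpha_A),x)\times A$. By \eqref{grid}, $\sum_A|\bar a(A)-\alpha_A|\le4\eta$. In \eqref{up}, substitute $\alpha=m_s(A^+)$ and then replace $A^+$ by $A$. By \eqref{grid} and \eqref{K}, the total error is $O(\eta|\ln\eta|)$. So the right sides of \eqref{up} sum to $-2\int\Gamma_x\,\de a+o_\eta$. Construct $b$ from $Y$ in the same way.

Now bound the repulsion between different cells using $K^+$, which is positive within a cell. Bound the attraction using $K^-$ and \eqref{attr}. The remaining sum factorizes over cells and is given by \eqref{heine}. We obtain
\[
\limsup L^{-2}\ln Z\le-\EE[a,b]+o_\eta .
\]
The masses of $a$ and $b$ are $q+O(\eta)$, and the constraints $E>\mu$ and $E<\mu$ can fail only within $\eta$ of $\mu$. So $(a,b)$ is within $o_\eta$ of an admissible pair in total variation. The right side is therefore at most $-\psi+o_\eta$.

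For the lower bound, take a minimizer $(a,b)$. By the assumption on $c$, the mass $q$ is strictly less than the $m$-measure of each allowed region. A change of size $o_\eta$ in total variation, preserving the masses, therefore ensures that $a,b\le(1-\eta)m$ and that they charge only shrunk cells $A^-$, with $A$ entirely on the correct side of $\mu$. Put $\alpha_A=\bar a(A)$. Choose integers $n_A=\alpha_AL+o(L)$ with sum $n$, using only cells above $\mu$ with $m_x(A^-)>0$. For these cells $\alpha_A<m_x(A^-)$. Do the same for $b$, and keep in \eqref{Z} only the terms with these occupation numbers in the shrunk cells.

Let $s_A(\alpha)$ now be the largest $s$ with $m_s(A^-)=\alpha$. By monotonicity and Lemma 1(ii), $L^{-1}\ln\zeta_j(A^-)$ is bounded below uniformly in $j\le n_A$. Lemma 1(ii) with $s\downarrow s_A(\alpha)$ and Fatou's lemma give
\[
\liminf L^{-2}\ln\prod_{j<n_A}\zeta_j(A^-)\ge-2\int_0^{\alpha_A}\Gamma^+_{s_A(\alpha)}(A)\,\de\alpha .
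\]
This integral corresponds to placing the mass $\alpha_A$ as close to the cut as $m$ allows. Since $\Gamma^+_s$ is nondecreasing in $s$, it is at most the integral of $\Gamma^+$ against the part of $a$ in that cell. Different shrunk cells are at least $2\eta^2$ apart. We may thus bound the repulsion between cells using $K^-$, which is negative within a cell, and the attraction using $K^+$. This gives
\[
\liminf L^{-2}\ln Z\ge-\EE[a,b]-o_\eta\ge-\psi-o_\eta .
\]
Letting $\eta\to0$ proves Theorem 1.

\smallskip
\emph{Step 6: the metal.}
Let $\mathcal Z=\{\gamma=0\}$. Almost every $\mu\in\mathcal Z$ is a density point of $\mathcal Z$ and satisfies $\nu[\mu-r,\mu+r]\le Cr$ for all $r>0$. Fix such a $\mu$. We take $q>0$; the other sign is symmetric.

For a neutral measure $\sigma$ of finite energy, $2\pi I[\sigma]$ is the Dirichlet integral of its logarithmic potential \cite{landkof}. So every compactly supported Lipschitz function $\Phi$ on the plane satisfies
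\[
\Big(\int\Phi\,\de\sigma\Big)^2\le\frac{I[\sigma]}{2\pi}\int|\nabla\Phi|^2 .
\]
Take $\Phi(z)=(1-\frac2\pi|\arg(z-\mu)|)\min(1,|z-\mu|/r)$, cut off outside a fixed disc containing the spectrum. Then $\int|\nabla\Phi|^2=\frac8\pi\ln(1/r)+O(1)$. An admissible $\sigma=u\nu$ has $|u|\le1$, so $\int\Phi\,\de\sigma\ge2q-Cr$. The choice $r=q/\ln(1/q)$ gives the lower bound in \eqref{metal}.

For the upper bound, note that \eqref{thouless} defines a positive harmonic function on the upper half plane. Harnack's inequality gives $\gamma(E+\mathrm is)\ge c_0s$ for $s\le1$ and $E$ in a bounded set. For almost every $E$ we also have $\gamma(E+\mathrm is)-\gamma(E)=\pi\nu'(E)s+o(s)$. Hence $\nu'\ge c_0$ almost everywhere on $\mathcal Z$.

Let $S$ be the set of $s\in[q,1]$ such that both $\mu+s$ and $\mu-s$ lie in $\mathcal Z$. Since $\mu$ is a density point, $\Lambda=\int_S\de s/s\sim\ln(1/q)$. Let $\sigma$ have density $q/[\Lambda(E-\mu)]$ on $\{|E-\mu|\in S\}$. Then $|\sigma|\le\nu/(c_0\Lambda)$, so $\sigma$ is admissible for small $q$. The term with $\gamma$ in \eqref{F} vanishes, and
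\[
I[\sigma]=\frac{2q^2}{\Lambda^2}\iint_{S^2}\ln\frac{s+s'}{|s-s'|}\,\frac{\de s\,\de s'}{ss'}
\le\frac{2q^2}{\Lambda}\int_0^\infty\ln\frac{1+s}{|1-s|}\,\frac{\de s}{s}=\frac{\pi^2q^2}{\Lambda}.
\]
This proves Theorem 2(b).

\smallskip
\emph{Step 7: the insulator.}
We first approximate the infinite chain by boxes, with exponentially small error. Write $\gamma=\gamma(\mu)>0$. By the Oseledets theorem \cite{ruelle}, the equation $Hu=\mu u$ almost surely has solutions $u_\pm$ for which $|u_\pm(n)|+|u_\pm(n+1)|=\mathrm{e}^{-\gamma|n|+o(n)}$ as $n\to\pm\infty$. Every solution not proportional to $u_\pm$ grows there at the rate $\gamma$, in the same sense. Since $\nu\{\mu\}=0$, almost surely $\mu$ is not an eigenvalue of $H$. So $u_+$ and $u_-$ are independent. Constants may now depend on the sample.

For large $R$ choose $R_\pm\in\{R,R+1\}$ with $|u_\mp(\pm(R_\pm+1))|=\mathrm{e}^{\gamma R+o(R)}$. Let $G(z)=(H-z)^{-1}$. Let $G_R$, $P_R$ and $M_R$ be the analogues of $G$, $P$ and $M$ for the box $[-R_-,R_+]$, extended by zero. Adding to $u_\pm$ a multiple of $u_\mp$, with coefficient at most $\mathrm{e}^{-2\gamma R+o(R)}$, gives a solution $\tilde u_\pm$ that vanishes at $\pm(R_\pm+1)$. The Wronskian of $\tilde u_+$ and $\tilde u_-$ has a nonzero limit. The usual formula for the Green function then shows that $\|G_R(\mu)\delta_n\|\le C$ and $\|G(\mu)\delta_n\|\le C$ for $n=0,1$.

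Let $\mathcal C$ be the boundary of the half disc $|z-\mu|\le2\|H-\mu\|$, $\mathrm{Re}\,z\le\mu$. For $z\in\mathcal C$, and $E$ in the spectrum of $H$ or of any of its blocks,
\begin{equation}
|z-E|\ge\max\big(|\mu-E|,\ |z-\mu|/2\big).\label{contour}
\end{equation}
So the two bounds just obtained hold on all of $\mathcal C$. Choose $n_1\in\{1,2\}$ with $u_+(n_1)\ne0$. For $n=0,1$,
\[
|G_R(R_+,n;z)|=|G_R(n_1,n;z)|\,\frac{t_{n_1}\cdots t_{R_+-1}}{|\det(z-H_{[n_1+1,R_+]})|}.
\]
By \eqref{contour}, the fraction is largest at $z=\mu$. There it equals $|\tilde u_+(R_+)/\tilde u_+(n_1)|\le\mathrm{e}^{-c_0R}$. The same argument applies at the left end.

Put $\xi_n(z)=(G(z)-G_R(z))\delta_n$. For $n=0,1$, the vector $(H-z)\xi_n$ consists of the boundary terms just estimated. Hence
\[
\|\xi_n(z)\|\le C\min\Big(1,\frac{\mathrm{e}^{-c_0R}}{|z-\mu|}\Big),\qquad
\oint_{\mathcal C}\|\xi_n(z)\|\,|\de z|\le\mathrm{e}^{-c_0R}.
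\]
For $|n|<R$ we have $t_n\xi_{n+1}+(v_n-z)\xi_n+t_{n-1}\xi_{n-1}=0$. Also $P=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}G\,\de z$ as a strong principal value, since $\mu$ is not an eigenvalue, and similarly for $P_R$. Thus
\begin{equation}
\|(P-P_R)\delta_n\|\le\mathrm{e}^{C|n|-c_0R}\qquad(|n|<R).\label{PR}
\end{equation}

Put $V=\Pi P(1-\Pi)=-\Pi[P,\Pi]$, and define $V_R$ likewise. We have $[G,\Pi]=G[\Pi,H]G$, and $[\Pi,H]$ involves only the sites $0$ and $1$. Integration over $\mathcal C$ shows that $V$ and $V_R$ have bounded trace norms, and that $\|V-V_R\|\le\mathrm{e}^{-c_0R}$. Since $M(1-M)=VV^*$, the spectrum of $M$ in $(0,1)$ is discrete. Moreover $M$ and all the $M_R$ have at most $j_0$ eigenvalues in $[1/4,3/4]$, for some fixed $j_0$.

To separate the eigenvalues near $0$ from those near $1$, consider
\[
\Theta=M(1-M)(1-2M)=(1-2\Pi P)VV^*
\]
and its analogue $\Theta_R$. Approximate $V$ by $V_{R'}$, with $R'$ a small multiple of $R$, and use \eqref{PR}. This gives $\|(P-P_R)V\|\le\mathrm{e}^{-c_0R}$, and hence $\|\Theta-\Theta_R\|\le\mathrm{e}^{-c_0R}$. Let $\lambda_j$ and $\lambda_j^R$ be their $j$th largest positive eigenvalues. If the eigenvalues are exhausted, set $\lambda_j=0$ and $\varepsilon_j=\infty$. By the min-max principle and the form of $\Theta$,
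\begin{equation}
|\lambda_j-\lambda_j^R|\le\mathrm{e}^{-c_0R},\qquad
\tfrac14\mathrm{e}^{-\varepsilon_{j+j_0}}\le\lambda_j\le\mathrm{e}^{-\varepsilon_j}\qquad(j\ge1).\label{weyl}
\end{equation}
The second pair of bounds also holds for the box.

We now apply Theorem 1 to the box, with $L=R_-+R_++1$, $x=1/2$ and $\rho=\nu(-\infty,\mu)$. The number of particles on the sites $n\le0$ is distributed as a sum of independent Bernoulli variables, whose parameters are the eigenvalues of $M_R$ \cite{hough}. Let $k_0$ be the number of parameters that are at least $1/2$. Birkhoff's theorem gives $\mathrm{tr}\,M_R/L\to\rho/2$, and $\mathrm{tr}\,M_R(1-M_R)\le C$. So $k_0/L\to\rho/2$. Keeping the most probable of at most $2^L$ outcomes, the probability of $k_0+j$ particles is $\exp(-\varepsilon^R_1-\dots-\varepsilon^R_j+O(L))$. For small $q>0$, Theorem 1 therefore gives
\[
L^{-2}\sum_{1\le j\le qL}\varepsilon_j^R\ \longrightarrow\ \psi(\rho/2+q,1/2).
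\]

Fix $\delta>0$. The $\varepsilon_j^R$ are nondecreasing, so $\varepsilon_j^R$ lies between their averages over $[(1-\theta)j,j]$ and $[j,(1+\theta)j]$. Take $\theta$ small, then $q$ small, and use \eqref{quad}. We find that $\limsup|\varepsilon_j^R/j-2\kappa|\le\delta$ whenever $j/L\to q$.

Take $q$ also so small that $2q(2\kappa+\delta)<c_0$, with $c_0$ as in \eqref{weyl}. For each $j$ choose $R=\lfloor j/(2q)\rfloor$. The error in \eqref{weyl} is then negligible compared with $\lambda_j^R$, so $\lambda_j/\lambda_j^R\to1$. It follows that $\limsup_{j\to\infty}|\varepsilon_j/j-2\kappa|\le\delta$, and $\delta$ was arbitrary. The same argument with $-\Theta$ and $q<0$ treats $j\to-\infty$. This proves Theorem 3.

Finally, $\Theta_R$ has rank at most $R+2$. By \eqref{weyl}, $\lambda_{R+3}\le\mathrm{e}^{-c_0R}$, so $\varepsilon_j$ grows at least linearly. Thus $\kappa>0$, which is Theorem 2(a).

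\medskip
\textit{Conclusions - }
For free fermions on any bounded ergodic nearest-neighbour chain in a continuous trap, the large deviations of the order statistics are given by the electrostatic problem \eqref{rate}. Localization enters as a price for placing charge far from the cut. In a flat box, this price removes the logarithmic singularity of the GUE rate function whenever $\gamma(\mu)>0$. The curvature that remains is the asymptotic spacing of the entanglement levels.

Several questions are left open. We have not classified the singularity at the exceptional energies in Theorem 2(b), or in a non-flat trap, where the local Fermi energy may cross infinitely many gaps. For weak Anderson disorder we expect $\kappa\sim\pi^2/\ln(1/\gamma(\mu))$, but do not prove it. Continuum media and strips would need further estimates. It would be particularly interesting to know whether \eqref{kappa} has a counterpart for interacting insulators.

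\end{document}
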